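# Learning Conditional Independence Structure for High-dimensional Overspread Vector Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much nonstationarity and temporal correlation can be tolerated when the conditional independence graph of a $d$-dimensional Gaussian process is learned from one realization of length $N$. The relevant parameter is the spread $\sigma$, the product of the correlation width $\tau$ and the bandwidth of the time variation. Existing methods need an underspread process, $\sigma\ll1$. We show that the graph can be learned in polynomial time for every finite spread, and that the required sample size is of order $\tau+e^{\Theta(\sigma)}\log d$. We also show that, in fixed dimension $d\ge3$ and for $\tau=o(N)$, time-averaged conditional variances can be estimated uniformly consistently if and only if $\sigma=o(\log N)$.

## 1 Introduction

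Let
$$\mathbf x[n]=(x_1[n],\dots,x_d[n])^T\in\mathbb R^d,\qquad n\in\mathbb Z,$$
be a nonstationary Gaussian process with mean zero. We observe $\mathbf x[1],\dots,\mathbf x[N]$ once and wish to recover the conditional independence graph (CIG) of the $d$ component processes [3, 4]. This task is called graphical model selection (GMS).

Tran Quang and Jung [1] treat processes with uncorrelated samples and slowly varying covariance. They cut the record into nearly i.i.d. blocks and search exhaustively for sets of small conditional variance. Tran, Abramenko and Jung [2] analyze a block-i.i.d. model and propose it as an approximation for *underspread* processes, whose correlation width $\tau$ and bandwidth of time variation $\nu$ satisfy $\sigma:=\tau\nu\ll1$. Their blocks have length of order $1/\sigma$, which must exceed three times the node degree. Basu and Subba Rao [4] define the graph for general nonstationary processes and learn it under local stationarity.

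The underspread condition is also the standard hypothesis of nonstationary spectral estimation [5, 6], and unit spreading area is the exact limit for identifying a time-varying channel [7]. In our setting, a cross-covariance has on the order of $\sigma N$ free parameters, while two components supply only $2N$ numbers. For large $\sigma$, the covariance can also change completely within one correlation width. It is therefore natural to expect GMS to become impossible near $\sigma=1$.

**Contributions.** We prove that the limit lies instead at $\sigma\asymp\log(N/\log d)$. Fix the eigenvalue bounds, a sufficiently small minimum partial correlation and a bound $\nu\le\nu_0<1/2$. Then the sample size $N^\star$ required for GMS satisfies
$$c\,(\tau+e^{c\sigma}\log d)\ \le\ N^\star\ \le\ B\,(\tau+e^{B\sigma}\log d),$$
with constants independent of $\tau,\nu,d$ (Theorems 3.5 and 4.1). The upper bound is attained in polynomial time, without a decorrelating transform. The lower bound holds for every method, already for graphs of degree one. For the conditional variances on which [1] is built, we obtain the exact consistency condition $\sigma=o(\log N)$ (Corollary 4.3).

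The closest overspread result we know is that of Pfander and Zheltov [8]. They estimate the scattering function of a random channel with stationary, uncorrelated scattering from its responses to a designed input. Here the covariance is arbitrary and deterministic, and there is one passive observation.

Several tools are borrowed. Reducing a conditional variance to polynomial moments follows Kong and Valiant [9], who have i.i.d. samples. Greedy selection and pruning follow [10, 11]. The new step in the upper bound is to estimate these moments without replicates: we *predict* each covariance factor from a different stretch of the past.

**Outline.** Section 2 specifies the model. Section 3 presents the method and its sample size, and Section 4 gives the lower bounds. Longer proofs are in the appendices.

**Notation.** The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For an operator $\mathbf A$ on $\ell^2(\mathbb Z)$, put $\langle\mathbf A\rangle:=N^{-1}\sum_{n=1}^N\mathbf A[n,n]$, so that $|\langle\mathbf A\rangle|\le\|\mathbf A\|$. The letter $c$ denotes small positive absolute constants, and $O(\cdot)$ hides absolute constants. A bounded sequence is *$\nu$-bandlimited* if its distributional Fourier transform is supported in $[-\nu,\nu]$ modulo 1.

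For an integer $T\ge1$ we use the lag window
$$w_T[\ell]:=2\big(1-|\ell|/(2T)\big)_+-\big(1-|\ell|/T\big)_+ .$$
It equals 1 for $|\ell|\le T$ and 0 for $|\ell|\ge2T$. Both triangles are positive definite sequences. Hence entrywise multiplication by $w_T[n-n']$ increases operator norms by a factor of at most 3.

## 2 Problem Formulation

The covariance operator $\mathbf C=(\mathbf C_{ab})$ acts on $\ell^2(\mathbb Z)^d$, $d\ge2$, and has entries $\mathbf C_{ab}[n,n']=\mathrm E\{x_a[n]x_b[n']\}$.

**Assumption 1.** $\mathbf I\preceq\mathbf C\preceq\beta\mathbf I$ for a known $\beta\ge2$.

### 2.1 Conditional Independence Graph

Let $\mathbf K=\mathbf C^{-1}$. The entire processes $x_a$ and $x_b$ are conditionally independent given the other components exactly when $\mathbf K_{ab}=\mathbf 0$ [4]. The CIG $\mathcal G$ joins $a\ne b$ when $\mathbf K_{ab}\ne\mathbf 0$. We write $\mathcal N(a)$ for the neighborhood of $a$. The strength of an edge is measured by the partial correlation
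$$\rho_{a,b}:=\langle\mathbf L_{ab}\mathbf L_{ab}^T\rangle,\qquad \mathbf L_{ab}:=-\mathbf K_{aa}^{-1}\mathbf K_{ab}.$$
For uncorrelated samples this is the quantity used in [1], with the lower eigenvalue bound normalized to one.

**Assumption 2.** $\rho_{a,b}\ge\rho$ whenever $b\in\mathcal N(a)$, for a known $\rho\in(0,1]$.

No separate bound on the node degrees will be needed.

### 2.2 Finite Spread

**Assumption 3.** For a known integer $\tau\ge1$, a known $\nu\le\nu_0<1/2$ and all $a,b$:

- $\mathbf C_{ab}[n,n']=0$ whenever $|n-n'|\ge\tau$;
- for each lag $\ell$, the sequence $n\mapsto\mathbf C_{ab}[n+\ell,n]$ is $\nu$-bandlimited.

In the language of [2, 5], the expected ambiguity function is supported in a rectangle of area about $4\sigma$, where $\sigma=\tau\nu$. We do not require $\sigma$ to be small. Remark 3.6 permits some leakage outside the rectangle.

## 3 GMS via Predicted Covariances

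### 3.1 Conditional Variance Testing

For a set $\mathcal T$ of nodes with $r\notin\mathcal T$, the time-averaged conditional variance is
$$V^{(r,\mathcal T)}:=\langle\mathbf C_{rr}-\mathbf C_{r\mathcal T}\mathbf C_{\mathcal T\mathcal T}^{-1}\mathbf C_{\mathcal Tr}\rangle\in[1,\beta].\tag{1}$$
The next lemma is an operator version of the characterization in [1]. Its last assertion allows a greedy search.

**Lemma 3.1.** *Let Assumptions 1 and 2 hold. If $\mathcal N(r)\subseteq\mathcal T$, then $V^{(r,\mathcal T)}=\langle\mathbf K_{rr}^{-1}\rangle$. Otherwise $V^{(r,\mathcal T)}\ge\langle\mathbf K_{rr}^{-1}\rangle+\rho$, and some $j\in\mathcal N(r)\setminus\mathcal T$ satisfies $V^{(r,\mathcal T)}-V^{(r,\mathcal T\cup\{j\})}\ge\rho/\beta$.*

*Proof.* We have $x_r=\sum_{j\in\mathcal N(r)}\mathbf L_{rj}x_j+e$. Here $e=\mathbf K_{rr}^{-1}(\mathbf K\mathbf x)_r$ has covariance $\mathbf K_{rr}^{-1}$ and is independent of the components other than $x_r$. This proves the first claim.

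Otherwise, let $\mathcal M=\mathcal N(r)\setminus\mathcal T$, $\mathbf L=(\mathbf L_{rj})_{j\in\mathcal M}$ and $\mathbf S=\operatorname{cov}(x_{\mathcal M}\mid x_{\mathcal T})$. As a Schur complement, $\mathbf S$ satisfies $\mathbf I\preceq\mathbf S\preceq\beta\mathbf I$. Therefore
$$V^{(r,\mathcal T)}-\langle\mathbf K_{rr}^{-1}\rangle=\langle\mathbf L\mathbf S\mathbf L^T\rangle\ge|\mathcal M|\rho.\tag{2}$$
Adding $j\in\mathcal M$ to $\mathcal T$ lowers the variance by $\langle(\mathbf L\mathbf S)_j\mathbf S_{jj}^{-1}(\mathbf L\mathbf S)_j^T\rangle$. The sum of these gains over $j\in\mathcal M$ is at least $\langle\mathbf L\mathbf S^2\mathbf L^T\rangle/\beta\ge|\mathcal M|\rho/\beta$. ∎

### 3.2 Moment Estimation from One Realization

We estimate (1) through the moments
$$\mu=\langle\mathbf C_{a_1b_1}\cdots\mathbf C_{a_sb_s}\rangle,\qquad 1\le s\le k,\tag{3}$$
where $k\ge\beta$ is an integer. A product of ordinary local covariance estimates is biased, because its factors use the same samples. Bandlimited sequences, however, can be predicted from their past [12]. We therefore give each factor its own prediction filter.

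Below, $B$ denotes a sufficiently large number that may increase from one statement to the next. It is absolute if $\nu\le c_0/k$, where $c_0$ is a small absolute constant. Otherwise it depends only on $k$ and $\nu_0$.

**Lemma 3.2.** *Let $H=\exp(Bk^3(1+\sigma))$. There are real filters $h_1,\dots,h_k$, supported in $\{1,\dots,\Lambda\}$ with $\Lambda\le Bk^3\tau$, such that:*

1. $\min\operatorname{supp}h_{i+1}\ge\max\operatorname{supp}h_i+5\tau$;
2. $\|h_i*u-u\|_\infty\le2^{-8k^2}\|u\|_\infty$ *for every $\nu$-bandlimited $u$;*
3. $\|h_i\|_1\le H$ *and* $\|h_i\|_\infty\le H/\tau$.

*Proof.* See Appendix A. ∎

Assume $N>\Lambda+2\tau$. For $n,n'\in\mathcal I:=\{\Lambda+1,\dots,N\}$, define
$$\widehat{\mathbf C}^{(i)}_{ab}[n,n']:=w_\tau[n-n']\sum_jh_i[j]\,x_a[n-j]\,x_b[n'-j].\tag{4}$$
These estimates need not be accurate individually. The normalized trace of their product is nevertheless nearly unbiased for $\mu$. To control its tails, we factor (4) and clip the factors.

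For $|\ell|<N$, write $w_\tau[\ell]=\sum_{f=0}^{2N-1}\hat w_fe^{\pi\mathrm if\ell/N}$, using the discrete Fourier transform of length $2N$. The coefficients are real and satisfy
$$\sum_f|\hat w_f|\le3,\qquad|\hat w_f|\le\frac{3\tau}{2N}.\tag{5}$$
Then $\widehat{\mathbf C}^{(i)}_{ab}=\mathbf Z_{i,a}\mathbf J_i\mathbf Z_{i,b}^*$, where
$$\mathbf Z_{i,a}[n,(j,f)]:=|h_i[j]\hat w_f|^{1/2}e^{\pi\mathrm ifn/N}x_a[n-j]$$
and $\mathbf J_i$ is diagonal with entries $\operatorname{sign}(h_i[j]\hat w_f)$. Let $\mathbf Z^\flat$ be obtained from $\mathbf Z$ by replacing every singular value above $H$ by $H$. Our estimate of (3) is
$$\hat\mu:=\frac1N\operatorname{Re}\operatorname{Tr}\prod_{i=1}^s\mathbf Z^\flat_{i,a_i}\mathbf J_i(\mathbf Z^\flat_{i,b_i})^* .\tag{6}$$

**Theorem 3.3.** *Under Assumptions 1 and 3, $|\hat\mu-\mu|\le e^{-3k^2}$ with probability at least $1-\delta$, provided that $N\ge e^{Bk^2}\tau+e^{Bk^4(1+\sigma)}\log(2/\delta)$.*

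*Proof.* See Appendix B. ∎

**Corollary 3.4.** *Let $\varepsilon\in(0,1]$, $t\ge1$ and $k=1+\lceil\beta\log(2\beta^2t/\varepsilon)\rceil$. Suppose that Assumptions 1 and 3 hold and that*
$$N\ \ge\ e^{Bk^2}\tau+e^{Bk^4(1+\sigma)}\log(d/\delta).\tag{7}$$
*Then there are estimates such that, with probability at least $1-\delta$, we have $|\widehat V^{(r,\mathcal T)}-V^{(r,\mathcal T)}|\le\varepsilon$ for all $r$ and all $|\mathcal T|\le t$.*

*Proof.* On $[1,\beta]$, the polynomial
$$p(u)=\frac{1-(1-u/\beta)^{k-1}}u=\sum_{l=1}^{k-1}\binom{k-1}l\beta^{-l}(-u)^{l-1}$$
is within $e^{-(k-1)/\beta}$ of $1/u$. Replacing $\mathbf C_{\mathcal T\mathcal T}^{-1}$ by $p(\mathbf C_{\mathcal T\mathcal T})$ therefore changes (1) by at most $\varepsilon/2$. The result is a linear combination of moments (3), whose coefficients have absolute sum at most $(1+t)^{k-1}\le e^{k^2}$.

Define $\widehat V^{(r,\mathcal T)}$ by inserting (6) for each moment. Apply Theorem 3.3 and a union bound to the at most $kd^{2k}$ moments. The additional error is at most $e^{-2k^2}\le\varepsilon/2$. ∎

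### 3.3 The GMS Method

Put $\gamma=\rho/\beta$, $\varepsilon=\gamma/8$ and $t=\lceil4\beta/\gamma\rceil+1$, so that $k=O(\beta\log(\beta/\rho))$.

> **Algorithm 1** (GMS for processes of finite spread)
>
> **Input:** $\mathbf x[1],\dots,\mathbf x[N]$ and $\beta,\rho,\tau,\nu$.
>
> For each node $r$:
> 1. Start with $\mathcal T=\emptyset$.
> 2. While $|\mathcal T|<t$ and some $j\notin\mathcal T\cup\{r\}$ has $\widehat V^{(r,\mathcal T)}-\widehat V^{(r,\mathcal T\cup\{j\})}>\gamma/2$, add such a $j$ to $\mathcal T$.
> 3. Set $\widehat{\mathcal N}(r)=\{j\in\mathcal T:\widehat V^{(r,\mathcal T\setminus\{j\})}-\widehat V^{(r,\mathcal T)}>\gamma/2\}$.
>
> **Output:** the graph $\widehat{\mathcal G}$ joining each $r$ to $\widehat{\mathcal N}(r)$.

**Theorem 3.5.** *Under Assumptions 1–3 and (7), Algorithm 1 uses $d^2N^{O(1)}$ operations and satisfies $\mathrm P\{\widehat{\mathcal G}=\mathcal G\}\ge1-\delta$.*

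*Proof.* On the event of Corollary 3.4, each difference is estimated within $\gamma/4$. Every addition thus lowers the true variance by more than $\gamma/4$, so $|\mathcal T|$ never reaches $t$. By Lemma 3.1, step 2 can stop only when $\mathcal N(r)\subseteq\mathcal T$. The true difference in step 3 is then zero for non-neighbors and at least $\rho$ for neighbors.

The algorithm evaluates $O(d^2t)$ variances. Each uses at most $e^{k^2}\le N$ moments, computed from matrices of size at most $N\times2N^2$. ∎

**Remark 3.6.** These results persist if $\mathbf C$ violates Assumption 3 but $\|\mathbf C-\mathbf C'\|\le H^{-5k}$ for some $\mathbf C'$ satisfying Assumptions 1 and 3 (Appendix B, Step 4).

This covers the model of [1] with eigenvalues in $[1,\beta]$, in which the covariance changes by at most $\kappa/N$ per sample. Extend that covariance constantly outside the record. Then smooth it with a nonnegative kernel of unit mass, bandwidth $c_0/k$ and first absolute moment $O(k)$. This gives $\tau=1$ and $\|\mathbf C-\mathbf C'\|=O(k\kappa/N)$. For that special model our dependence on $1/\rho$ is quasi-polynomial, whereas the bound stated in [1] is polynomial.

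## 4 Lower Bounds on the Sample Size

Both terms in (7) are necessary.

**Theorem 4.1.** *There are absolute constants $c,\rho_0,d_0>0$ with the following property. Let $\beta\ge3$, $\rho\le\rho_0$, $d\ge d_0$ and*
$$N\le\max\{\tau/2,\ c\,e^{c\sigma}\log d\}.$$
*Then every GMS method fails with probability at least $1/2$ on some process that satisfies Assumptions 1–3 and whose CIG has maximum degree at most one.*

For conditional variances, the coefficient of $\sigma$ in the exponent must moreover grow with the accuracy.

**Theorem 4.2.** *There are absolute constants $c,c_1,c_2>0$ with the following property. Let $\beta\ge3$ and $d\ge3$, and let $m\ge1$ be an integer with*
$$\sigma\ge c_1m^4,\qquad\max\{\tau/2,\ e^{c_2m}\}\le N\le e^{cm\sigma}.$$
*Then no method estimates both $V^{(1,\{3\})}$ and $V^{(1,\{2,3\})}$ within $e^{-c_2m}$, with probability at least $3/4$, for all processes satisfying Assumptions 1 and 3.*

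*Proofs.* See Appendix C. ∎

**Corollary 4.3.** *Fix $d\ge3$, $\beta\ge3$ and $\nu_0<1/2$. Let $\tau_N=o(N)$ and $\nu_N\le\nu_0$. The conditional variances (1) can be estimated consistently, uniformly over the processes satisfying Assumptions 1 and 3, if and only if*
$$\tau_N\nu_N=o(\log N).$$

*Proof.* If the condition holds, then for each fixed $\varepsilon$ and $\delta$, inequality (7) holds with $t=d$ for all large $N$. Let $\varepsilon$ and $\delta$ tend to zero slowly enough.

If the condition fails, then $\tau_N\nu_N\ge\alpha\log N$ along a subsequence, for some $\alpha>0$. For large $N$ in this subsequence, Theorem 4.2 applies with a fixed $m\ge1/(c\alpha)$. ∎

We have not determined the exact coefficient of $\sigma$ in the exponent. For accuracy $\varepsilon$, fixed $d$ and $\beta$, and $\nu\le c_0/k$, our bounds place it between the orders $\log(1/\varepsilon)$ and $\log^4(1/\varepsilon)$.

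## Appendix A: Proof of Lemma 3.2

**Step 1: a crude predictor.** We construct a real filter $q$ supported in $[j_0,j_1]$, with $1\le j_0\le\tau$, such that every $\nu$-bandlimited $u$ satisfies
$$\|u-q*u\|_\infty\le\theta\|u\|_\infty,\qquad\theta:=1/(16k).\tag{8}$$

Suppose first that $\nu\le c_0/k$. Put $j_0=\min\{\tau,\lfloor c_0/(k\nu)\rfloor\}$, with $j_0=\tau$ if $\nu=0$, and put $j_1=(1+1/k)j_0$. Let $q$ be the uniform distribution on the integers in $[j_0,j_1]$. Bernstein's inequality $\|u[\cdot-j]-u\|_\infty=O(\nu j)\|u\|_\infty$ gives (8) when $c_0$ is small.

Otherwise, put $j_0=1$. Choose $\psi$ whose Fourier transform is smooth, equals one near $[-\nu_0,\nu_0]$ and vanishes near $1/2$. Then $u=\psi*u$. By Runge's theorem, $1/z$ is a locally uniform limit of real polynomials $p(z)$ on $\mathbb C\setminus(-\infty,0]$. Let $q$ be the coefficient sequence of $zp(z)$. Along this approximation, $(1-\hat q)\hat\psi$ tends to zero together with its first two derivatives. Hence $\|\psi-q*\psi\|_1\to0$, and (8) holds for some $q$ depending only on $k$ and $\nu_0$.

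Put $R=kj_1/((k-1)j_0)$. In both cases,
$$\tau/j_0=O(k(1+\sigma)),\qquad\|q\|_1\le B,\qquad\|q\|_\infty\le Bk/j_0,\qquad R^k\le B.\tag{9}$$
In the first case the last bound holds because $R^k=((k+1)/(k-1))^k\le9$.

**Step 2: sharpening and separation.** We use a binomial sharpening polynomial, as in [13]. Products of filters denote convolutions. Define
$$M_0=8k^2,\qquad M_i=\Big\lceil\frac{kj_1M_{i-1}+5\tau}{(k-1)j_0}\Big\rceil,\qquad h_i=\sum_{l<M_i}\binom{kM_i}l(1-q)^lq^{kM_i-l}.$$
The support of $h_i$ lies in $[(k-1)j_0M_i,\ kj_1M_i]$, which gives property 1.

The filter $1-h_i$ is the same sum taken over $l\ge M_i$. By (8), its norm on $\nu$-bandlimited sequences is at most
$$(1+\theta)^{kM_i}\sum_{l\ge M_i}(ek\theta)^l\le2^{-M_i}.$$
Since $M_i\ge M_0$, this gives property 2.

Applying (8) to a constant sequence shows that $\|q\|_1\ge1/2$. Each term of $h_i$ contains a factor $q$, so
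$$\|h_i\|_1\le(1+2\|q\|_1)^{kM_i},\qquad\|h_i\|_\infty\le2\|q\|_\infty(1+2\|q\|_1)^{kM_i}.$$
The recursion gives $M_k\le R^k(9k^2+10\tau/j_0)$. With (9) and $j_0\le\tau$, this proves property 3 and the bound on $\Lambda=\lceil kj_1M_k\rceil$. ∎

## Appendix B: Proof of Theorem 3.3

Put $\eta=e^{-3k^2}$, and let $\tilde\mu=N^{-1}\operatorname{Tr}\prod_i\widehat{\mathbf C}^{(i)}_{a_ib_i}$ be the unclipped statistic. Recall that $\beta\le k$.

**Step 1: the mean of $\tilde\mu$.** The trace is a sum of terms $\prod_i\widehat{\mathbf C}^{(i)}_{a_ib_i}[n_i,n_{i+1}]$ with $n_{s+1}=n_1$ and $|n_i-n_{i+1}|<2\tau$. In such a term:

- factor $i$ uses only times later than $n_{i+1}-2\tau-\max\operatorname{supp}h_i$;
- factor $i+1$ uses only times earlier than $n_{i+1}+2\tau-\min\operatorname{supp}h_{i+1}$.

By property 1 of Lemma 3.2, the factors use successive stretches of time separated by at least $\tau$. They are therefore mutually independent, and
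$$\mathrm E\tilde\mu=N^{-1}\operatorname{Tr}\prod_i\mathrm E\widehat{\mathbf C}^{(i)}_{a_ib_i}.$$

Since $w_\tau=1$ wherever the covariance is nonzero,
$$\mathrm E\widehat{\mathbf C}^{(i)}_{ab}[n,n']=\sum_jh_i[j]\,\mathbf C_{ab}[n-j,n'-j].$$
For unit vectors $y,y'$ supported on $\mathcal I$, the sequence $j\mapsto\sum_{n,n'}y_ny'_{n'}\mathbf C_{ab}[n+j,n'+j]$ is $\nu$-bandlimited and bounded by $\beta$. Property 2 thus gives $\|\mathrm E\widehat{\mathbf C}^{(i)}_{ab}-\mathbf C^{\mathcal I}_{ab}\|\le\beta2^{-8k^2}$, where $\mathbf C^{\mathcal I}_{ab}$ is the restriction to $\mathcal I\times\mathcal I$.

The $n$th diagonal entries of $\prod_i\mathbf C^{\mathcal I}_{a_ib_i}$ and $\prod_i\mathbf C_{a_ib_i}$ agree whenever $n$ is farther than $k\tau$ from the complement of $\mathcal I$. Consequently,
$$|\mathrm E\tilde\mu-\mu|\le k(2\beta)^k2^{-8k^2}+\frac{2\beta^k(\Lambda+2k\tau)}N\le\frac{2\eta}5 .$$

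**Step 2: the effect of clipping.** Fix $\mathbf Z=\mathbf Z_{i,a}$ and put $v=3\beta H$. For a unit vector $y$, Assumption 1 and (5) give
$$\mathrm E\|\mathbf Z^*y\|^2\le\beta\sum_{j,f}|h_i[j]\hat w_f|\le v.$$
For a unit vector $z$, Parseval's identity gives
$$\mathrm E\|\mathbf Zz\|^2\le\beta\sum_j\sum_{n=1}^{2N}\Big|\sum_f|h_i[j]\hat w_f|^{1/2}z_{jf}e^{\pi\mathrm ifn/N}\Big|^2\le3\beta\tau\|h_i\|_\infty\le v.$$
So $\mathrm E\mathbf Z\mathbf Z^*$ and $\mathrm E\mathbf Z^*\mathbf Z$ have norm at most $v$, and their common trace is at most $Nv$.

We use the noncommutative Khintchine inequality (see [14]): every centered Gaussian Hermitian matrix $\mathbf X$ satisfies
$$\mathrm E\operatorname{Tr}\mathbf X^{2p}\le(2p)^p\operatorname{Tr}\big[(\mathrm E\mathbf X^2)^p\big]\qquad\text{for integers }p\ge1.$$
Write $[\mathbf Z]_l:=\big(N^{-1}\mathrm E\operatorname{Tr}[(\mathbf Z\mathbf Z^*)^{l/2}]\big)^{1/l}$. Applied to $\mathbf X=\left(\begin{smallmatrix}0&\mathbf Z\\\mathbf Z^*&0\end{smallmatrix}\right)$, the inequality yields $[\mathbf Z]_l\le\sqrt{lv}$ for even $l$. For $l\le18k^2$, this is at most $H^{2/3}$.

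A singular value $u$ of $\mathbf Z$ corresponds to the singular value $(u-H)_+\le H(u/H)^{9k}$ of $\mathbf Z-\mathbf Z^\flat$. Hence
$$[\mathbf Z-\mathbf Z^\flat]_{2s}\le H\big([\mathbf Z]_{18ks}/H\big)^{9k}\le H^{1-3k}.$$
Replace the $2s$ factors by their clipped versions one at a time. Hölder's inequality, for Schatten norms and then for expectations, gives
$$\mathrm E|\hat\mu-\tilde\mu|\le2sH^{2s-1}H^{1-3k}\le2kH^{-k}\le\eta/5 .$$

**Step 3: concentration.** The linear map $x_a\mapsto\mathbf Z_{i,a}$ satisfies $\|\mathbf Z_{i,a}\|_F\le\sqrt{3H}\,\|x_a\|$, where $x_a\in\mathbb R^N$ is the observed record. Clipping is the Frobenius projection onto the convex set $\{\|\mathbf Z\|\le H\}$, so it is 1-Lipschitz. Each clipped factor has norm at most $H$ and rank at most $N$. Changing one factor at a time therefore gives
$$|\hat\mu(\mathbf x)-\hat\mu(\mathbf x')|\le H^{2k-1}\sqrt{3H/N}\,\sum_{i=1}^s\big(\|x_{a_i}-x'_{a_i}\|+\|x_{b_i}-x'_{b_i}\|\big).\tag{10}$$

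Write the data as $\boldsymbol\Sigma^{1/2}\mathbf g$, with $\mathbf g$ standard Gaussian and $\|\boldsymbol\Sigma\|\le\beta$. By (10), $\hat\mu$ is $H^{2k}N^{-1/2}$-Lipschitz in $\mathbf g$. Gaussian concentration gives
$$\mathrm P\{|\hat\mu-\mathrm E\hat\mu|>\eta/5\}\le2\exp\big(-N\eta^2/(50H^{4k})\big)\le\delta.$$
The three steps bound the total error by $4\eta/5$, which proves the theorem.

**Step 4: leakage (Remark 3.6).** Couple records from $\mathbf C$ and $\mathbf C'$ through the same $\mathbf g$. Since $\|\boldsymbol\Sigma^{1/2}-\boldsymbol\Sigma'^{1/2}\|^2\le\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|$, we have $\mathrm E\|x_a-x'_a\|^2\le NH^{-5k}$. By (10), $\mathrm E\hat\mu$ changes by at most $H^{-k/2}$. The moment $\mu$ changes by at most $k^kH^{-5k}$. These two changes total less than the remaining $\eta/5$, and Step 3 did not use Assumption 3. ∎

## Appendix C: Proofs of Theorems 4.1 and 4.2

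### C.1 Two indistinguishable links

A *link* is a random $2\times2$ matrix $\boldsymbol\Gamma$ in one of two states:

- *on*: $\boldsymbol\Gamma=zz^*$, with $z$ uniform on the unit sphere of $\mathbb C^2$;
- *off*: $\boldsymbol\Gamma=U\mathbf I$, with $U$ uniform on $[0,1]$.

Since $|z_1|^2$ is uniform on $[0,1]$, the form $\xi^*\boldsymbol\Gamma\xi$ has the law of $\|\xi\|^2U$ in both states. Comparing characteristic functions gives the following fact.

**(∗)** For any $\boldsymbol\Sigma\succeq\mathbf 0$ and any complex matrix $\mathbf G$ with two columns, the mixture over $\boldsymbol\Gamma$ of the laws $\mathrm N(0,\boldsymbol\Sigma+\operatorname{Re}\mathbf G\boldsymbol\Gamma\mathbf G^*)$ is the same in both states.

For a link that is on, $|\Gamma_{12}|^2$ has the law of $U(1-U)$. It lies in $[0,1/4]$ and has mean $1/6$. So for any finite family of such links,
$$\mathrm P\{\text{the average of }|\Gamma_{12}|^2\text{ is at least }1/12\}\ge1/2.\tag{11}$$

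### C.2 Embedding links in a process of finite spread

Let $m\ge1$, $Q=Q_0m$, $\sigma\ge c_1m^4$ and $N\ge\tau/2$. The integer $Q_0$ is a large absolute constant, and $c_1$ is chosen large after $Q_0$. The implicit constants in this subsection depend on neither.

Put $D=\lceil\sqrt{\tau/\nu}\,\rceil$. Then $\sqrt\sigma/\nu\le D\le2\tau/\sqrt\sigma$, and hence $D\ge8Q$ and $(m+1)QD\le\tau/64$.

**Atoms.** For a function $\varphi$ on $\mathbb R$, define
$$\varphi_{p,f}[n]=D^{-1/2}\varphi(n/D-p)\,e^{2\pi\mathrm ifn/D},\qquad p\in\mathbb Z,\quad f\in\mathbb Z/D\mathbb Z.$$
If $|\varphi(u)|\le A/(1+u^2)$, the operator with these columns has norm $O(A)$. Indeed, if $\varphi$ is supported in some $[j,j+1)$, then different $p$ give disjoint supports, and Parseval's identity bounds the norm by $\sup|\varphi|$. Summing over $j$ gives this standard Gabor bound.

We use three profiles:

- the Gaussian $g(u)=2^{1/4}e^{-\pi u^2}$;
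- its truncation $g^{\rm t}=g\,1_{\{|u|\le\sqrt\sigma/32\}}$;
- the function $g^{\rm b}$ with Fourier transform $\hat g\,\chi(\cdot/\sqrt\sigma)$, where $\chi$ is a fixed smooth even cutoff equal to one on $[-1/4,1/4]$ and supported in $[-1/2,1/2]$.

Both $g^{\rm t}$ and $g^{\rm b}$ differ from $g$ by $O(e^{-c\sigma})/(1+u^2)$. For $g^{\rm b}$ this follows from two integrations by parts. The atom $g^{\rm t}_{p,f}$ is supported within $\tau/16$ of time $pD$. The spectrum of $g^{\rm b}_{p,f}$ lies within $\nu/2$ of $f/D$.

**Cells.** A cell is a pair $\lambda=(p,f)$ with
$$p\in(m+1)Q\mathbb Z,\qquad pD\in[N/4,N/2],\qquad f\in Q\mathbb Z\cap[D/8,3D/8].$$
The number $n_c$ of cells satisfies
$$\frac N{64(m+1)Q^2}\le n_c\le N.\tag{12}$$
Cell $\lambda$ contains the atoms with indices $(p+iQ,f)$ for $i=0,\dots,m$. Place atom 0 in component 1, atom $m$ in component 2, and the other atoms in component 3. The truncated atoms are all supported in $\{1,\dots,N\}$.

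Join atoms $i-1$ and $i$ by a link $\boldsymbol\Gamma_{\lambda,i}$, and let $\mathbf G_{\lambda,i}$ have these two atoms as columns. Define
$$\boldsymbol\Delta=\sum_{\lambda,i}\operatorname{Re}\mathbf G_{\lambda,i}\boldsymbol\Gamma_{\lambda,i}\mathbf G_{\lambda,i}^*,$$
with a superscript indicating the profile. Let $W$ denote entrywise multiplication by $w_{\lfloor\tau/2\rfloor}[n-n']$. The true covariance and its idealization are
$$\mathbf C=2\mathbf I+\vartheta W(\boldsymbol\Delta^{\rm b}),\qquad\mathbf C^{\rm t}=2\mathbf I+\vartheta\boldsymbol\Delta^{\rm t}.$$
By the Gabor bound, a small absolute $\vartheta\le1/15$ puts both spectra in $[1,3]$, even if some links are omitted. The covariance $\mathbf C$ satisfies Assumption 3 exactly: $W$ limits the lags, and the two atoms of each link have the same center frequency.

Every nonzero entry of $\boldsymbol\Delta^{\rm t}$ has lag at most $\tau/8+\tau/64$, so $W(\boldsymbol\Delta^{\rm t})=\boldsymbol\Delta^{\rm t}$. The Gabor bound then gives
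$$\|\mathbf C-\mathbf C^{\rm t}\|=\vartheta\|W(\boldsymbol\Delta^{\rm b}-\boldsymbol\Delta^{\rm t})\|=O(e^{-c\sigma}).\tag{13}$$
The contribution of a single link to this difference is $O(e^{-c\sigma})$ also in Frobenius norm. This is because it has rank at most 8 before $W$ is applied, and $W$ contracts the Frobenius norm.

**The conditional variances.** Let $F(\mathbf C)=V^{(1,\{3\})}-V^{(1,\{2,3\})}$. By Poisson summation, the inner product of $g_{p,f}$ and $g_{p',f'}$ has modulus at most
$$\sum_{j\in\mathbb Z}e^{-\pi((p-p')^2+(f-f'+jD)^2)/2},$$
with equality for identical atoms. The time indices in use are $Q$-separated, and so are the frequencies $\pm f$ modulo $D$. By Gershgorin's theorem and the Gabor bound, the truncated atoms together with their conjugates have a Gram matrix within $O(\zeta)$ of $\mathbf I$, where
$$\zeta:=e^{-Q^2}+e^{-c\sigma}.$$

Let $\mathbf A$ have as columns $\sqrt2$ times the real and imaginary parts of these atoms. Replace $\mathbf A$ by $\mathbf A(\mathbf A^T\mathbf A)^{-1/2}$. The new atoms and their conjugates are orthonormal, and each remains in its own component and in $\{1,\dots,N\}$. Using them in $\mathbf C^{\rm t}$ gives a covariance $\mathbf C^{\rm o}$ with $\|\mathbf C-\mathbf C^{\rm o}\|=O(\zeta)$. By (1), also $|F(\mathbf C)-F(\mathbf C^{\rm o})|=O(\zeta)$.

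On the atoms of cell $\lambda$, the operator $\mathbf C^{\rm o}$ acts as a tridiagonal matrix $\boldsymbol\Theta$ with $2\mathbf I\preceq\boldsymbol\Theta\preceq3\mathbf I$ and $\Theta_{i-1,i}=\vartheta(\boldsymbol\Gamma_{\lambda,i})_{12}/2$. It acts as $\overline{\boldsymbol\Theta}$ on their conjugates, and as $2\mathbf I$ on the orthogonal complement of all cells.

Eliminate the interior indices $1,\dots,m-1$ from $\boldsymbol\Theta$. The Schur complement $\mathbf S$ satisfies $|S_{0m}|=\prod_i|\Theta_{i-1,i}|/\det\boldsymbol\Theta_{\rm int}$. Conditioning additionally on index $m$ lowers the variance at index 0 by $\phi_\lambda:=|S_{0m}|^2/S_{mm}$. Therefore
$$F(\mathbf C)=\frac2N\sum_\lambda\phi_\lambda+O(\zeta),\qquad\phi_\lambda\ge\prod_{i=1}^m\frac{\vartheta^2|(\boldsymbol\Gamma_{\lambda,i})_{12}|^2}{36},\tag{14}$$
and $\phi_\lambda=0$ if any link of cell $\lambda$ is off.

### C.3 Proof of Theorem 4.1

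We will construct two mixtures $P_0,P_1$ of laws of the record of a two-component process satisfying Assumptions 1 and 3. Under $P_0$ there is no edge, and under $P_1$ both partial correlations are at least $\rho_0$. We will also construct laws $\tilde P_0,\tilde P_1$ with
$$\tilde P_1\le2\tilde P_0,\qquad\mathrm{KL}(\tilde P_j\|P_j)\le\tfrac16\log d\quad(j=0,1).\tag{15}$$

We first show that this suffices. The negative part of a log-likelihood ratio has mean at most one, so
$$\mathrm{KL}(\tilde P_1\|P_0)\le\log2+2\,\mathrm E_{\tilde P_0}\Big(\log\frac{d\tilde P_0}{dP_0}\Big)_+\le3+\tfrac13\log d.$$
The Cauchy–Schwarz and Jensen inequalities give
$$\int\min(dP_0,dP_1)\ge\frac12\Big(\int\sqrt{dP_0\,dP_1}\Big)^2\ge\frac12e^{-\mathrm{KL}(\tilde P_1\|P_0)-\mathrm{KL}(\tilde P_1\|P_1)}\ge\frac1{2e^3\sqrt d}.$$
Form $\lfloor d/2\rfloor$ independent pairs of components, each drawn from $P_0$ or $P_1$ by a fair coin. Any remaining component is white noise. Every method then recovers the graph with probability at most
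$$\Big(1-\frac1{4e^3\sqrt d}\Big)^{\lfloor d/2\rfloor}<\frac12\qquad\text{for }d\ge d_0.$$
It remains to arrange (15). There are three cases.

*Case 1: $N\le\frac16\log d$.* Take i.i.d. samples, with covariance $2\mathbf I$ for $P_0$ and $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$ for $P_1$. Put $\tilde P_0=\tilde P_1=P_1$. Then $\rho_{1,2}=\rho_{2,1}=1/4$ under $P_1$, and $\mathrm{KL}(P_1\|P_0)\le N$.

*Case 2: $\frac16\log d<N\le\tau/2$.* Here $N\ge3$ for large $d_0$. Use independent links in the stationary covariance
$$\mathbf C[n,n']=2\cdot1_{\{n=n'\}}\mathbf I+\frac\vartheta N\,w_N[n-n']\operatorname{Re}\sum_{1\le f<N/2}\boldsymbol\Gamma_fe^{2\pi\mathrm if(n-n')/N}.$$
Before windowing, the second term consists of identical blocks of $N$ by $N$ time indices, each of norm at most $\vartheta$. The window meets five block diagonals, so the term has norm at most $15\vartheta\le1$. Assumptions 1 and 3 therefore hold.

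Let $P_0$ have all links off. Let $P_1$ have all links on, conditioned on the event in (11). On the record $w_N=1$, so (∗) gives $P_1\le2P_0$, and we take $\tilde P_j=P_j$. Under $P_1$, the identity in (2) and Parseval's identity give
$$3\rho_{1,2}\ge\langle\mathbf C_{12}\mathbf C_{22}^{-1}\mathbf C_{21}\rangle\ge\frac{\vartheta^2}{6N}\sum_f|(\boldsymbol\Gamma_f)_{12}|^2\ge c.$$
The same bound holds for $\rho_{2,1}$.

*Case 3: $\max\{\frac16\log d,\ \tau/2\}<N\le ce^{c\sigma}\log d$.* For small $c$, these inequalities force $\sigma\ge c_1$. Use C.2 with $m=1$. Component 3 is then independent white noise and can be dropped.

Define $P_0,P_1$ from the links as in Case 2, and define $\tilde P_0,\tilde P_1$ in the same way with $\mathbf C^{\rm t}$ in place of $\mathbf C$. By (∗) and (11), $\tilde P_1\le2\tilde P_0$. Two centered Gaussian laws with covariance spectra in $[1,3]$ have divergence $O(\|\boldsymbol\Sigma-\boldsymbol\Sigma'\|_F^2)$. Convexity and (13) thus give $\mathrm{KL}(\tilde P_j\|P_j)=O(Ne^{-c\sigma})$. This proves (15) once the constant in the theorem is small enough.

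Finally, under $P_1$, (2), (12) and (14) give
$$3\rho_{1,2}\ge F(\mathbf C)\ge c/Q_0^2-O(\zeta).$$
Our choice of $Q_0$ and $c_1$ makes the right side at least a positive absolute constant. The same holds for $\rho_{2,1}$. ∎

### C.4 Proof of Theorem 4.2

We amplify indistinguishability by a parity construction, as in the XOR lemma of [15]. Under the *even* prior, each cell independently chooses its link states uniformly among the patterns with an even number of links off. The *odd* prior is defined likewise. Given their states, the links are independent.

**The values of $F$ are separated.** Under the odd prior every cell has a link that is off, so $F=O(\zeta)$ by (14).

Under the even prior, all links of a cell are on with probability $2^{1-m}$. Also $\mathrm P\{U(1-U)\ge1/8\}\ge1/2$. Hence, independently over cells, $\phi_\lambda\ge(\vartheta^2/288)^m$ with probability at least $4^{-m}$. For large $c_2$, the condition $N\ge e^{c_2m}$ and (12) give $n_c4^{-m}\ge100$. By Chebyshev's inequality, with probability at least $0.96$,
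$$F\ge\frac{(\vartheta^2/1152)^m}{64(m+1)Q^2}-O(\zeta).$$
We have $\zeta\le e^{-Q_0^2m^2}+e^{-cc_1m^4}$. Choose $Q_0$, $c_1$ and $c_2$ large, in this order. Then, for all $m\ge1$, this lower bound exceeds every value of $F$ under the odd prior by more than $4e^{-c_2m}$.

**The laws of the records are close.** Change the cells from the even to the odd prior one at a time, conditioning on the links of all other cells. The covariance of the record is
$$\boldsymbol\Sigma_0+\sum_{i=1}^m\boldsymbol\Sigma_i,\qquad\boldsymbol\Sigma_i=\frac{\mathbf I}m+\vartheta W\big(\operatorname{Re}\mathbf G^{\rm b}_{\lambda,i}\boldsymbol\Gamma_{\lambda,i}\mathbf G^{{\rm b}*}_{\lambda,i}\big).$$
Here all matrices are restricted to the record, and $\boldsymbol\Sigma_0\succeq\mathbf 0$ is $\mathbf I$ plus the contribution of the other cells.

By the single-link version of (13), $\boldsymbol\Sigma_i$ is within $O(e^{-c\sigma})$ in Frobenius norm of its counterpart with truncated atoms, which is at least $\mathbf I/m$. So $\boldsymbol\Sigma_i$ is positive definite. By Pinsker's inequality, the two Gaussian laws differ by $O(me^{-c\sigma})$ in $L^1$.

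Let $\pi_i^{\rm on}$ and $\pi_i^{\rm off}$ be the mixtures of $\mathrm N(0,\boldsymbol\Sigma_i)$ in the two states. Their truncated counterparts coincide by (∗). Since $\sigma\ge c_1m^4$, it follows that
$$\|\pi_i^{\rm on}-\pi_i^{\rm off}\|_1\le e^{-c'\sigma}$$
for an absolute $c'>0$.

Adding covariances convolves Gaussian laws. Changing the parity of one cell therefore changes the law of the record by
$$2^{1-m}\,\mathrm N(0,\boldsymbol\Sigma_0)*(\pi_1^{\rm on}-\pi_1^{\rm off})*\cdots*(\pi_m^{\rm on}-\pi_m^{\rm off}),$$
which has $L^1$ norm at most $e^{-c'm\sigma}$. Summing over cells, the two priors give laws at total variation distance at most $Ne^{-c'm\sigma}$. This is at most $0.1$ when $N\le e^{c'm\sigma/2}$.

Every test between the priors thus has error probabilities summing to at least $0.9$. A method as in the theorem would estimate $F$ within $2e^{-c_2m}$. It would yield a test with error sum at most $1/4+1/4+0.04$, a contradiction. ∎
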